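# Tight Bounds on Noise Amplification in Trimmed-Mean Decentralized Parallel Policy Gradient

Claude

*Autonomous unpublished manuscript*

Abstract—**Parallel reinforcement learning adds agents in order to average out sampling noise. We show that a trimmed-mean defense can make a peer-to-peer network amplify this noise instead. We study Byzantine-resilient decentralized parallel policy gradient (BRDP-PG) under the regularity and connectivity assumptions of its original analysis, with $n$ honest agents, gradient variance $\zeta^2$ and a fixed batch size $B$. Suppose that the honest agents are identical and trim, from each side, $s$ more messages than they have Byzantine neighbors. For fixed $s$ and any fixed bound $\Delta\ge4s+8$ on their degrees, the worst-case asymptotic squared gradient norm is $\zeta^2/B$ times $\Theta\big((n\log n)^{1/(s+1)}/\log^2n\big)$. Exact trimming thus amplifies the noise by $n/\log n$. The lower bound needs only one Byzantine agent, adjacent to all honest agents, that repeats a constant message. On bounded-degree networks of quadratic volume growth, the worst-case factor is $\Theta(\sqrt n)$ for $s=0$ and $O(1)$ for $s\ge1$. If the initial-state distributions may differ and the dimension may grow with $n$, it is $\Theta(n)$ for every fixed $s$, even among agents with the same objective.**

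Index Terms—**Parallel reinforcement learning, Byzantine-resilience, trimmed mean, lower bounds, last-passage percolation.**

## I. Introduction

In parallel reinforcement learning (RL), several agents run copies of one environment and train a common policy [2]. Policy gradient estimates are noisy, and pooling the trajectories of $n$ agents divides their variance by $n$.

The work of [1] brings this idea to peer-to-peer networks in which some agents are Byzantine. Its algorithm, BRDP-PG, alternates a local policy gradient step with coordinate-wise trimmed mean (CTM) aggregation. Theorem 2 of [1] bounds the learning error by vanishing terms plus

$$\frac{96P_{\mathcal T}\,n^2C_g^2\,\mu}{1-\mu}+16P_{\mathcal T}(\zeta^2+\delta^2).\tag{1}$$

Here $C_g$ bounds the stochastic gradients, $\zeta^2$ their variance and $\delta^2$ the heterogeneity, while $\mu\in(0,1)$ is a consensus rate. On bounded-degree networks, $P_{\mathcal T}=\Theta(n^2)$. Thus (1) deteriorates as agents are added, even when they are identical. We ask how much of this deterioration is real.

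We first treat identical agents. The answer depends on the *slack* $s$, the amount by which the trimming parameter exceeds the number of Byzantine neighbors. For every network satisfying the assumptions of [1], we bound the error in terms of $s$, the maximum degree and the volume growth. For bounded degree and fixed $s$, the variance is multiplied by at most $O\big((n\log n)^{1/(s+1)}/\log^2n\big)$.

Next, we construct networks and environments that attain this order, logarithms included. A Byzantine message that is always too large is always discarded, so its recipient drops more low honest values than high ones. On our networks, this imbalance spreads any upward fluctuation shared by $s+1$ suitably placed agents to everyone, losing only a constant factor. The network then follows its most extreme samples, which become more extreme as $n$ grows.

Finally, we allow different initial-state distributions, as [1] does. Then (1) can be replaced by $n(\zeta^2+\delta^2)$, and the order $n\zeta^2$ cannot be improved even when $\delta=0$.

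All results concern BRDP-PG with a fixed batch size, as the number of iterations tends to infinity. Section II discusses earlier work. Section III gives the upper bound for identical agents, Section IV gives the lower bounds and their consequences, and Section V concludes. Proofs are in the appendices.

## II. Related Works

Trimmed-mean consensus on incomplete graphs is analyzed in [4], [5], whose argument we use for Lemma 1. The works of [6], [7] combine it with gradient steps, and [1] combines it with policy gradient.

With a central server, the error caused by noise is well understood. The work of [8] proves a lower bound of order $\zeta^2$ times the Byzantine fraction for permutation-invariant methods. We borrow its use of rare, large samples. The work of [9] gives matching bounds of order $\zeta^2$ times the robustness coefficient of the aggregator, using a specially constructed aggregator for the lower bound. Both show that momentum removes this error.

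For decentralized networks, [10] gives an upper bound whose noise term grows with $n$. The guarantees of [11] require the algebraic connectivity to exceed a multiple of the number of Byzantine neighbors, which fails on large grids. The lower bounds of [12] use exact gradients and vanish for identical agents, and that paper leaves a tight stochastic analysis open. We know of no earlier lower bound in which the noise error diverges with $n$ at fixed degree and fixed local contamination, and no earlier bound whose exponent improves with the slack.

Our techniques come from probability. The level-set argument in Appendix C adapts the theory of greedy lattice animals [13], [14]; see [15] for the sharp condition on lattices. The idea that exceptional fluctuations can govern a growing interface appears in [16]. The attack resembles the control of a biased random walk [17], and we analyze it with a Foster–Lyapunov function [18].

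## III. Upper Bound on the Learning Error

### A. Problem Statement

The agents form an undirected graph. Let $\mathcal H$ be the set of honest agents and $n=|\mathcal H|$. Agent $i\in\mathcal H$ has neighbors $\mathcal N_i$, of which $\mathcal H_i$ are honest and $\mathcal B_i$ are Byzantine.

Each honest agent runs a copy of one Markov decision process (MDP) of horizon $H$, with initial-state distribution $\rho_i$. Its expected return under the policy $\pi_\theta$, $\theta\in\mathbb R^D$, is $J_i(\theta)$. The objective is $J=\frac1n\sum_{i\in\mathcal H}J_i$. For a trajectory $\tau$ with states $z^l$, actions $a^l$ and rewards $r^l$, the GPOMDP estimator [3] with discount $\gamma$ and constant baselines $\bar r_i^l$ is

$$\hat g_i(\tau|\theta)=\sum_{l=0}^{H-1}\Big(\sum_{l'=0}^{l}\nabla\log\pi_\theta(a^{l'}|z^{l'})\Big)(\gamma^lr^l-\bar r_i^l).\tag{2}$$

### B. The BRDP-PG Algorithm

All honest agents start at the same point. At iteration $t$, agent $i$ averages (2) over $B$ trajectories sampled at $\theta_i^t$ to obtain $g_i^t$, and sends $\theta_i^t+\alpha g_i^t$. Byzantine messages are arbitrary and may depend on everything sampled so far.

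In each coordinate, agent $i$ discards the $q_i$ largest and $q_i$ smallest received values. It averages the survivors with its own value, which makes $m_i=|\mathcal N_i|-2q_i+1$ terms. We write this as

$$\theta^{t+1}=\mathrm{CTM}(\theta^t+\alpha g^t).$$

CTM is nondecreasing in every input and commutes with translating or scaling all inputs. In particular, it is nonexpansive in the maximum norm.

As in [1], we take $\alpha=1/\sqrt T$. With $\bar\theta^t$ the honest average, the *asymptotic learning error* is

$$\mathrm{Err}=\limsup_{T\to\infty}\frac1T\sum_{t=1}^T\mathbb E\|\nabla J(\bar\theta^t)\|^2 .$$

Our lower bounds also hold for the limit inferior.

### C. Convergence Analysis

*Assumption 1:* The rewards and baselines are bounded, and $\log\pi_\theta(a|z)$ has uniformly bounded first and second derivatives in $\theta$.

*Assumption 2:* Given the past, the trajectories of an iteration are independent. Moreover, $\mathbb E\|\hat g_i(\tau|\theta)-\nabla J_i(\theta)\|^2\le\zeta^2$ for all $i\in\mathcal H$ and all $\theta$.

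*Assumption 3:* Each $i\in\mathcal H$ has $|\mathcal B_i|\le q_i<|\mathcal N_i|/3$. After deleting the Byzantine agents and at most $q_i$ further incoming edges at each $i\in\mathcal H$, some agent still has directed paths to all others.

*Assumption 4:* The honest agents have the same initial-state distribution and the same baselines.

Assumptions 1–3 are those of [1]. Assumption 4 is what we mean by identical agents, and Theorem 3 drops it.

Assumption 1 has the following standard consequences (cf. [1, Propositions 1 and 2]). The estimator (2) is unbiased, bounded by a constant $C_g$, and Lipschitz in $\theta$. The law of a trajectory is Lipschitz in $\theta$ in total variation, because its log-density has a bounded gradient. Finally, $J$ is bounded and $\nabla J$ is Lipschitz.

Define

$$s=\min_{i\in\mathcal H}(q_i-|\mathcal B_i|),\qquad j=s+1,\qquad \Delta=\max_{i\in\mathcal H}|\mathcal N_i| .$$

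Assumption 3 gives $m_i\ge2$ and $|\mathcal H_i|\ge j$. It also ensures that every surviving message lies in the range of the honest messages.

Let $\mathrm{vol}(t)$ be the largest size of a ball of radius $t$ in the honest subgraph, and set

$$M(r)=\sum_{t\ge1}\mathrm{vol}(t)e^{-t/r},\qquad \Psi=\sum_{r\in\{1,2,4,\dots\}}\frac{M(r)^{1/(2j)}}{r}.\tag{3}$$

*Lemma 1:* Under Assumptions 1 and 3, $\|\theta_i^t-\bar\theta^t\|_\infty\le C_0\alpha$ for all $i\in\mathcal H$ and all $t$, where $C_0=4n(\Delta+1)^nC_g$.

*Lemma 2:* Under Assumptions 1–3, fix $K$, condition on the history before iteration $t_0$, and put $\theta=\bar\theta^{t_0}$. One can construct independent vectors $G_i^t$, for $i\in\mathcal H$ and $0\le t<K$, with two properties. First, $G_i^t$ is distributed as a batch gradient of agent $i$ at $\theta$. Second, the run

$$y^0=0,\qquad y^{t+1}=\mathrm{CTM}(y^t+G^t),$$

with each actual Byzantine message $x$ replaced by $(x-\theta)/\alpha$, satisfies

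$$\mathbb E\max_i\big\|(\theta_i^{t_0+K}-\theta)/\alpha-y_i^K\big\|_\infty\le C_0+O(\alpha).$$

The implied constant does not depend on $T$, $t_0$, the history or the attack.

*Lemma 3:* Under Assumption 3, consider a scalar run $x^0=0$, $x^{t+1}=\mathrm{CTM}(x^t+\xi^t)$ with arbitrary Byzantine messages. Suppose that the $\xi_i^t$ are independent and $\mathbb E(\xi_i^t)^2\le v$. If $K$ is a power of two above a threshold depending only on the network and $j$, then

$$\mathbb E\max_i|x_i^K|\le(K\Lambda+2\sqrt n)\sqrt v .$$

Here, for a constant $C_\Delta$ depending only on $\Delta$,

$$\Lambda^2=\min\Big\{C_\Delta\Psi^2,\ \frac{4e\Delta}{j}\,n^{1/j}\Big\}.\tag{4}$$

**Theorem 1:** Under Assumptions 1–4 and any attack,

$$\mathrm{Err}\le\Lambda^2\,\frac{\zeta^2}{B}.$$

*Remark:* Unlike (1), this bound involves neither $C_g$ nor a consensus rate. To interpret (3), note that roughly $M(r)$ samples can influence an agent within $r$ iterations. A fluctuation survives trimming only if $j$ agents share it. The largest shared fluctuation can have size $M(r)^{1/(2j)}$, and it is collected once every $r$ iterations. Theorem 1 is proved in Appendix A, and the lemmas in Appendices B and C.

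## IV. Lower Bounds on the Learning Error

### A. Networks and Attack

Fix integers $b\ge1$, $s\ge0$ and $u\ge1$, and put $q=b+s$. Let $\Gamma$ be a connected graph with $\nu$ vertices, diameter $d_\Gamma$, minimum degree at least 2 and maximum degree $\Delta_\Gamma$. Set

$$\Delta=(\Delta_\Gamma+1)(q+u)-1+b,\qquad \ell=4u\lceil\log_2\Delta\rceil .$$

The network $\mathcal G(\Gamma,b,s,u)$ is built in three steps.

1. Replace each edge of $\Gamma$ by a path of length $\ell$.
2. Replace each vertex of the resulting graph by a clique of $q+u$ honest agents, and join adjacent cliques completely. The cliques of the original vertices of $\Gamma$ are called *hubs*.
3. Add $b$ Byzantine agents, each adjacent to all honest agents.

The largest degree of an honest agent is $\Delta$, and $\nu\le n\le\ell\Delta\nu$. Unless stated otherwise, $q_i=q$, so the slack is $s$. Only the number of Byzantine neighbors matters, so Step 3 could also use many Byzantine agents of bounded degree.

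In the *constant attack*, every Byzantine message is $(2,\dots,2)$. While this exceeds all honest messages, CTM acts on each coordinate as a map $\mathcal T:\mathbb R^{\mathcal H}\to\mathbb R^{\mathcal H}$. Under $\mathcal T$, an agent drops the $s$ largest and $q$ smallest values of its honest neighbors and averages the rest with its own. The map $\mathcal T$ is monotone, positively homogeneous, and commutes with adding constants. Inequalities between vectors are entrywise.

*Lemma 4:* The network $\mathcal G(\Gamma,b,s,u)$ has the following properties.

(a) Assumption 3 holds for every common trimming parameter between $b$ and $q+u-1$.

(b) Let $\varepsilon=1/(4\ell\Delta^2)$. For each hub $o$ there is $V\in\mathbb R^{\mathcal H}$, with $V=0$ on $o$ and $V\ge1$ elsewhere, such that

$$\mathcal T(-V)_i\ge-(1-\varepsilon)V_i\qquad\text{for all }i\notin o.$$

Moreover, $V=1$ at distance one from $o$, and $V\le5/2$ at distance two.

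(c) There is an integer $\kappa=\exp(O(u\log^3\Delta))$, depending only on $u$ and $\Delta$, with the following property. If $S$ consists of $s+1$ agents of one hub, then $\mathcal T^t\mathbf 1_S\ge1/\kappa$ for all $t\ge\kappa d_\Gamma$.

*Remark:* Under doubly stochastic averaging, $\mathbf 1_S$ would converge to $(s+1)/n$. In part (c), it stays above a constant independent of $n$.

### B. Environments

The next lemma turns a drift of $\mathcal T$ into a learning error. Throughout this section, $\zeta>0$ and $B\ge1$ are arbitrary.

*Lemma 5:* On $\mathcal G(\Gamma,b,s,u)$, let each $\rho_i$ be a finitely supported distribution on $\mathbb R^D$ with mean zero and $\mathbb E\|z\|^2\le\zeta^2/2$. Let the $Z_i^t$ be independent averages of $B$ samples from $\rho_i$. Suppose that, in every coordinate, the run $Y^0=0$, $Y^{t+1}=\mathcal T(Y^t+Z^t)$ satisfies

$$\liminf_{K\to\infty}\frac1K\,\mathbb E\min_iY_i^K\ge\beta>0.\tag{5}$$

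Then there are a two-action MDP of horizon one, with initial-state distributions $\rho_i$, and a policy class such that Assumptions 1 and 2 hold and $J_i(\theta)=\beta\sum_d\cos\theta_d$ for all $i$. Started at the maximizer $\theta=0$ and subjected to the constant attack, BRDP-PG has $\mathrm{Err}\ge D\beta^2/16$.

### C. Error Analysis

**Theorem 2:** Consider $\mathcal G(\Gamma,b,s,u)$ with $j=s+1$ and $\kappa$ as in Lemma 4. Suppose that $(\nu d_\Gamma)^{1/j}\ge16\kappa^2d_\Gamma$. Then there is an instance with $D=1$, satisfying Assumptions 1–4, on which the constant attack forces

$$\mathrm{Err}\ge\frac1{4096\,\kappa^4}\cdot\frac{(\nu d_\Gamma)^{1/j}}{d_\Gamma^2}\cdot\frac{\zeta^2}{B}.$$

Theorems 1 and 2 give three corollaries. In each, the worst case is taken over the stated networks, all instances satisfying Assumptions 1–4, and all attacks. All their lower bounds use one Byzantine agent.

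**Corollary 1:** Fix $s\ge0$ and $\Delta\ge4s+8$. Over networks with at most $n$ honest agents, slack $s$ and honest degrees at most $\Delta$, the worst-case error is

$$\Theta\left(\frac{(n\log n)^{1/(s+1)}}{\log^2n}\cdot\frac{\zeta^2}{B}\right).$$

**Corollary 2:** Fix $s$, $\Delta$, $A$ and an integer $k\ge1$. On networks with slack $s$, honest degrees at most $\Delta$, and $\mathrm{vol}(t)\le At^k$ for all $t\ge1$,

$$\mathrm{Err}\le\frac{\zeta^2}{B}\cdot\begin{cases}O\big(n^{(k+1-2j)/(kj)}\big),&2j<k+1,\\ O(\log^2n),&2j=k+1,\\ O(1),&2j>k+1.\end{cases}$$

The first case is tight when $A$ and $\Delta$ are large enough in terms of $k$ and $s$.

**Corollary 3:** Let $s$ depend on $n$. Consider networks with at most $n$ honest agents, slack $s$ and honest degrees at most $4s+8$. The worst-case value of $B\,\mathrm{Err}/\zeta^2$ is bounded if $s+1\ge\log n$. It tends to infinity if $s+1\le c\log n/(\log\log n)^3$, for an absolute constant $c>0$.

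*Remark:* On the basis of its consensus bound, [1] recommends keeping $q_i$ as near to $|\mathcal B_i|$ as possible. For the asymptotic error, this can cost an unbounded factor. Take $\mathcal G(\Gamma,1,0,2)$ with $\Gamma$ a two-dimensional torus, so that honest degrees are at most 15. With $q_i=1$, the worst-case error is $\Theta(\sqrt n\,\zeta^2/B)$. On the same network, Lemma 4(a) permits $q_i=2$, and the error is then $O(\zeta^2/B)$.

This benefit of slack requires Assumption 4. Equal objectives are not enough.

**Theorem 3:** Suppose that Assumptions 1–3 hold and $\|\nabla J_i(\theta)-\nabla J(\theta)\|^2\le\delta^2$ for all $i\in\mathcal H$ and all $\theta$. Then, under any attack,

$$\mathrm{Err}\le n\Big(\frac{\zeta^2}{B}+\delta^2\Big).$$

Conversely, every $\mathcal G(\Gamma,b,s,u)$ has such an instance, with $\delta=0$ and $D=\nu$, on which the constant attack forces $\mathrm{Err}\ge c_\Delta n\zeta^2/B$. The constant $c_\Delta>0$ depends only on $\Delta$.

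*Remark:* The lower bounds use a policy class designed for the purpose, with rewards that depend on $n$ and $B$. Some growth of $C_g$ is unavoidable, since $\mathrm{Err}\le C_g^2$. The bounds are specific to the algorithm: when $\delta=0$, an agent that ignores all messages runs ordinary stochastic gradient ascent and has zero asymptotic error. The proofs for this section are in Appendices D–H.

## V. Conclusions

We determined the order of the worst-case noise error of BRDP-PG on bounded-degree networks. With identical agents and exact trimming, guaranteeing a fixed accuracy requires a batch size per agent that grows like $n/\log n$. A fixed slack $s$ lowers the exponent of $n$ to $1/(s+1)$. With different initial-state distributions, the exponent remains one.

We did not determine the exact order in the borderline case of Corollary 2, or close the gap in Corollary 3. It would also be useful to know how the amplification affects finite-time rates when momentum is added.

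## Appendix A: Proof of Theorem 1

Fix $K$ as in Lemma 3 and apply Lemma 2. By Assumption 4, the vectors $\xi_i^t=G_i^t-\nabla J(\theta)$ are centered and identically distributed. Their coordinate variances $v_d$ satisfy $\sum_dv_d\le\zeta^2/B$.

Each coordinate of $y^t-t\nabla J(\theta)$ is a run as in Lemma 3. Applying that lemma to each coordinate gives, conditionally on the history,

$$\Big\|\frac{\mathbb E\,\bar\theta^{t_0+K}-\theta}{\alpha K}-\nabla J(\theta)\Big\|\le e_K+O(\alpha),\qquad e_K=\frac{\Lambda\zeta}{\sqrt B}+\frac{C_0\sqrt D+2\zeta\sqrt n}{K}.\tag{6}$$

Since $\|\bar\theta^{t_0+K}-\theta\|=O(\alpha)$ and $\nabla J$ is Lipschitz,

$$\begin{aligned}\mathbb EJ(\bar\theta^{t_0+K})-J(\theta)&\ge\alpha K\big(\|\nabla J(\theta)\|^2-e_K\|\nabla J(\theta)\|\big)-O(\alpha^2)\\&\ge\frac{\alpha K}2\big(\|\nabla J(\theta)\|^2-e_K^2\big)-O(\alpha^2).\end{aligned}$$

Take expectations and sum over $t_0=1,\dots,T-K$. The left side telescopes to at most $2K\sup|J|$. Dividing by $\alpha KT/2$ and letting $T\to\infty$ gives $\mathrm{Err}\le e_K^2$. Letting $K\to\infty$ completes the proof. ∎

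## Appendix B: Proofs of Lemmas 1 and 2

*Lemma 1.* We follow [4], [5]. Fix a coordinate, and first omit the gradient steps. Suppose that the honest values lie in $[0,R]$, and put $\epsilon_r=R(\Delta+1)^{-r}/2$. After $r$ steps, let $X_r$ be the set of agents above $R-\epsilon_r$, and $X_r'$ the set below $\epsilon_r$. These two sets are disjoint. Neither gains members, because each agent gives its own value weight at least $1/(\Delta+1)$.

If both are nonempty, some member $i$ of one of them has more than $q_i$ honest neighbors outside its set. Otherwise, deleting those edges would leave two disjoint sets without incoming edges, contrary to Assumption 3. Say $i\in X_r$. Its $(q_i+1)$-th smallest message survives and is at most $R-\epsilon_r$, so $i\notin X_{r+1}$. The other case is symmetric. Hence one set is empty after $n$ steps, and the range is then at most $R-\epsilon_n$.

By nonexpansiveness, restoring $n$ gradient steps changes each value by at most $n\alpha C_g$. The actual range $R_t$ therefore satisfies

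$$R_{t+n}\le\big(1-\tfrac12(\Delta+1)^{-n}\big)R_t+2n\alpha C_g .$$

Since $R_t\le2n\alpha C_g$ for $t<n$, induction gives $R_t\le C_0\alpha$. ∎

*Lemma 2.* During the $K$ iterations, all honest parameters are within $O(\alpha)$ of $\theta$. At each iteration, given the past, couple each trajectory maximally and independently with one that the same agent would draw at $\theta$. The two differ with probability $O(\alpha)$. The new trajectories are independent, because their conditional joint law does not depend on the past.

Let $G_i^t$ be their batch gradients at $\theta$. Since (2) is bounded and Lipschitz, $\mathbb E\|g_i^{t_0+t}-G_i^t\|=O(\alpha)$. The rescaled actual run starts within $C_0$ of $y^0$ by Lemma 1. Nonexpansiveness gives the claim. ∎

## Appendix C: Proof of Lemma 3

A *walk* is a sequence $i_0,\dots,i_{K-1}$ of honest agents in which consecutive terms are equal or adjacent. For nonnegative weights $W_i^t$, define the last-passage value

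$$\mathcal P(W)=\max_{\text{walks}}\sum_{t<K}W_{i_t}^t .$$

It is monotone, homogeneous and subadditive in $W$.

**Step 1: Removing the attack.** Put $w_i^t=\sum_{a=0}^t2^{-a}|\xi_i^{t-a}|$ and $w_i^{-1}=0$. Let $\eta_i^t$ be the $j$-th largest of the $w_{i'}^t$ with $i'\in\mathcal H_i$. Define

$$P_i^0=0,\qquad P_i^{t+1}=\eta_i^t+\max_{i'\in\mathcal H_i\cup\{i\}}P_{i'}^t .$$

We claim that $x_i^t\le P_i^t+w_i^{t-1}/2$. If this holds at time $t$, then honest agent $i'$ sends at most $P_{i'}^t+w_{i'}^t$. Hence at most $s+|\mathcal B_i|\le q_i$ messages received by $i$ exceed $P_i^{t+1}$, and all of them are discarded. The own value of agent $i$ is at most $P_i^{t+1}+w_i^t$ and has weight at most $1/2$. This proves the claim by induction.

The same argument applies to $-x$, so

$$\max_i|x_i^K|\le\mathcal P(\eta)+\max_iw_i^{K-1}.$$

Minkowski's inequality gives $\mathbb E(w_i^t)^2\le4v$, so the last term has mean at most $2\sqrt{nv}$. It remains to show that $\mathbb E\mathcal P(\eta)\le K\Lambda\sqrt v$.

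**Step 2: The second bound in (4).** We have

$$(\eta_i^t)^{2j}\le\sum_{S\subseteq\mathcal H_i,\,|S|=j}\ \prod_{i'\in S}(w_{i'}^t)^2,$$

and the factors in each product are independent. Hence

$$\mathbb E\max_i\eta_i^t\le2\sqrt v\,\Big(n\binom\Delta j\Big)^{1/(2j)}.$$

Sum over $t$ and use $\binom\Delta j\le(e\Delta/j)^j$.

**Step 3: Independent weights.** Suppose that the $W_i^t$ are independent with $\mathbb E(W_i^t)^{2j}\le1$. We show that $\mathbb E\mathcal P(W)\le4K\Psi$ for large $K$.

For $r$ a power of two, put $\lambda_r=(eM(r))^{1/(2j)}$. Markov's inequality gives $\Pr(W_i^t>\lambda_r)\le1/(eM(r))$. Let $N_r$ be the largest number of weights above $\lambda_r$ on one walk.

To specify $l$ sites on a walk, choose the first in at most $nK$ ways. Then choose time gaps $t_2,\dots,t_l\ge1$ with sum at most $K$, and choose the remaining agents in at most $\prod_a\mathrm{vol}(t_a)$ ways. Since $1\le e^{K/r}\prod_ae^{-t_a/r}$, there are at most $nKe^{K/r}M(r)^{l-1}$ choices in total. A union bound gives

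$$\Pr(N_r\ge l)\le nKe^{K/r-l+1},\qquad\text{hence}\qquad\mathbb EN_r\le K/r+\log(nK)+3 .$$

With $r$ ranging over powers of two, each weight satisfies

$$W\le\lambda_1+\sum_{r<K}\lambda_{2r}\mathbf 1\{W>\lambda_r\}+W\mathbf 1\{W>\lambda_K\}.$$

Therefore

$$\mathbb E\mathcal P(W)\le2K\sum_r\frac{\lambda_r}r+\lambda_K(\log_2K)\big(\log(nK)+3\big)+nK\lambda_K^{1-2j}.$$

The first term is at most $2\sqrt e\,K\Psi$. The other two are $o(K)$, because $\lambda_K\le\sqrt{enK}$ and $\lambda_K\to\infty$. Since $2\sqrt e<4$, the claim follows, with a threshold on $K$ that does not depend on the laws of the weights.

**Step 4: The first bound in (4).** Number the honest neighbors of each agent. For a $j$-subset $S\subseteq\{1,\dots,\Delta\}$ and lags $a\in\mathbb Z_{\ge0}^j$, put

$$W_i^t(S,a)=\prod_{l=1}^j\big|\xi_{i_l}^{t-a_l}\big|^{1/j},$$

where $i_1,\dots,i_j$ are the neighbors of $i$ with numbers in $S$. Set this weight to zero if one of those neighbors or times does not exist. By independence, $\mathbb EW_i^t(S,a)^{2j}\le v^j$.

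We have $w_i^t\le4\max_a2^{-a/2}|\xi_i^{t-a}|$. Also, $\eta_i^t$ is at most the geometric mean of the $j$ largest neighboring values of $w^t$. Hence

$$\eta\le4\sum_{S,a}2^{-(a_1+\dots+a_j)/(2j)}\,W(S,a).$$

Fix $(S,a)$. Each noise variable occurs in at most $\Delta$ weights, so each weight shares a variable with at most $j(\Delta-1)$ others. Greedy coloring splits the weights into $j\Delta$ classes, each consisting of independent weights. Apply Step 3 to each class, with the other weights set to zero. Subadditivity gives

$$\mathbb E\mathcal P(\eta)\le16j\Delta\binom\Delta j\big(1-2^{-1/(2j)}\big)^{-j}K\Psi\sqrt v .$$

Since $j\le\Delta$, the prefactor is bounded in terms of $\Delta$. ∎

## Appendix D: Proof of Lemma 4

(a) Let $b\le q'<q+u$. Every honest degree is at least $3(q+u)>3q'$.

Suppose that the path condition fails. The graph after deletion then has two source components. These are disjoint nonempty sets $X$ and $X'$ whose members have at most $q'$ honest neighbors outside their own set.

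Cliques have more than $q'$ members, so if $X$ meets a clique, it meets every adjacent clique. Thus $X$ meets all cliques, and so does $X'$. The members of one clique share a closed honest neighborhood of size at least $3(q+u)$. Each of $X$ and $X'$ misses at most $q'$ of its agents. Hence they intersect, a contradiction.

(b) Let $r(i)$ be the distance of $i$ from $o$ in the honest subgraph. Hubs lie at distances divisible by $\ell$. Since $\ell$ is even, the subdivided graph is bipartite, so the distances of adjacent cliques differ by exactly one. Define $\omega_1=1$ and

$$\omega_{r+1}=\Big(1+\frac1{2u}\Big)\omega_r\cdot\begin{cases}1,&\ell\nmid r,\\1/\Delta,&\ell\mid r,\end{cases}\qquad V_i=\sum_{r=1}^{r(i)}\omega_r .$$

The stated values of $V$ near $o$ follow at once.

We have $(1+\frac1{2u})^\ell\ge(3/2)^{4\log_2\Delta}\ge2\Delta$, so $\omega_{r+\ell}\ge2\omega_r$. Also, $\omega_{r'}\le\Delta\omega_r$ whenever $0\le r-r'<\ell$. Summing backward over periods gives

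$$V_i\le2\ell\Delta\,\omega_{r(i)}\qquad(i\notin o).\tag{7}$$

Let $r=r(i)\ge1$, and compare the entries of $-V$ at the honest neighbors of $i$ with $-V_i$. At least $q+u$ are higher by $\omega_r$. Exactly $q+u-1\ge q$ are equal. The rest are lower by $\omega_{r+1}$.

At least $q+u-s\ge u+1$ higher entries survive. If $\ell\nmid r$, there are at most $q+u$ lower entries, so at most $u$ of them survive. If $\ell\mid r$, at most $\Delta$ survive. In both cases, the surviving differences sum to at least

$$(u+1)\omega_r-\big(u+\tfrac12\big)\omega_r=\omega_r/2 .$$

Since $m_i\le\Delta$, we get $\mathcal T(-V)_i\ge-V_i+\omega_r/(2\Delta)$. Now (7) proves (b).

(c) On $o$ we have $\mathcal T(-V)\ge-1$. Together with (b), this gives $\mathcal T(-V)\ge-(1-\varepsilon)V-1$ everywhere. By induction,

$$\mathcal T^t(-V)\ge-(1-\varepsilon)^tV-1/\varepsilon .$$

Since $r(i)\le2\ell d_\Gamma$, we have $V\le2(3/2)^{2\ell d_\Gamma}\le2e^{\ell d_\Gamma}$. Hence

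$$\mathcal T^t(-V)\ge-2/\varepsilon\qquad\text{for }t\ge\ell d_\Gamma/\varepsilon.\tag{8}$$

Put $r_0=1+\ell\lceil\log_2(4/\varepsilon)\rceil$, so that $V_i\ge4/\varepsilon$ whenever $r(i)\ge r_0$.

Suppose that $x\ge0$ and that agent $i$, or $s+1$ of its honest neighbors, hold values at least $c$. Then $\mathcal T(x)_i\ge c/\Delta$. Applying this $r_0$ times, starting from $S\subseteq o$, gives

$$\mathcal T^{r_0}\mathbf 1_S\ge\Delta^{-r_0}\mathbf 1\{r(\cdot)\le r_0\}\ge\Delta^{-r_0}(1-\varepsilon V/4).$$

By (8), $\mathcal T^{r_0+t}\mathbf 1_S\ge\Delta^{-r_0}/2$ for $t\ge\ell d_\Gamma/\varepsilon$. Take $\kappa=\max\{2\Delta^{r_0},\,r_0+\ell/\varepsilon\}$ and note that $r_0=O(u\log^2\Delta)$. ∎

## Appendix E: Proof of Lemma 5

**The environment.** The states are the vectors $z$ in the supports of the $\rho_i$. The actions are $a=\pm1$, the reward is $Ra$, and the baseline is zero. Define

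$$f_z(\theta)=\sum_{d=1}^D(\beta\cos\theta_d+z_d\sin\theta_d),\qquad\pi_\theta(a|z)=\frac12\Big(1+\frac{af_z(\theta)}R\Big),$$

where $R\ge2\sup_{z,\theta}|f_z(\theta)|$. Assumption 1 holds. The expected reward in state $z$ is $f_z(\theta)$, so $J_i(\theta)=\beta\sum_d\cos\theta_d$.

Coordinate $d$ of the estimator (2) equals

$$\frac{-\beta\sin\theta_d+z_d\cos\theta_d}{1+af_z(\theta)/R}.\tag{9}$$

As $R\to\infty$, this converges uniformly to its numerator. The numerators have total variance at most $\zeta^2/2$. Fix $R$ so large that Assumption 2 holds and (9) is always within $\beta/4$ of its numerator.

**Confinement.** For small $\alpha$ and any $\lambda\in[1/2,2]$, the map $x\mapsto x+\alpha\lambda(-\beta\sin x+z_d\cos x)$ is increasing and sends $\pm\pi/2$ into $I=[-\pi/2,\pi/2]$. Thus a single-sample step preserves $I$. A batch step is an average of such steps, so it does too, and so does CTM. All honest coordinates therefore stay in $I$.

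**Drift.** Apply Lemma 2. For fixed $K$ and small $\alpha$, the rescaled Byzantine messages $(2-\theta_d)/\alpha$ exceed all honest messages in the run $y$. That run is therefore governed by $\mathcal T$. Since $\cos\theta_d\ge0$, homogeneity and (9) give

$$\mathbb E\min_iy^K_{i,d}\ge-K\beta\sin\theta_d+\cos\theta_d\,\mathbb E\min_iY^K_{i,d}-K\beta/4 .$$

By (5), we can fix $K$ so large that, for all small $\alpha$,

$$\mathbb E\,\bar\theta_d^{t_0+K}-\theta_d\ge\alpha K\beta\big(\cos\theta_d-\sin\theta_d-\tfrac12\big).$$

Take expectations and sum over $t_0$. The left side telescopes to at most $K\pi$, while $\alpha T\to\infty$. Hence the time average of $\mathbb E(\cos\bar\theta_d^t-\sin\bar\theta_d^t)$ is at most $1/2+o(1)$.

On $I$ we have $2|\sin x|\ge1-(\cos x-\sin x)$. So the time average of $\mathbb E|\sin\bar\theta^t_d|$ is at least $1/4-o(1)$. Since $\|\nabla J(\theta)\|^2=\beta^2\sum_d\sin^2\theta_d$, Jensen's inequality completes the proof. ∎

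## Appendix F: Proof of Theorem 2

Put $\sigma=(\nu d_\Gamma)^{-1/j}$, so that $\sigma\le1/(16\kappa^2d_\Gamma)$ by hypothesis. Let $p=2\sigma/B$ and $h=\zeta/\sqrt{2p}$. Every $\rho_i$ is the law of $h(\chi-p)$, where $\chi$ is Bernoulli with mean $p$. Then

$$Z_i^t=\frac hBX_i^t-hp,\qquad X_i^t\sim\mathrm{Bin}(B,p),\qquad\Pr(X_i^t\ge1)\ge1-e^{-2\sigma}\ge\sigma .$$

Consider $\tilde Y^t=Y^t+thp$. Its inputs $hX^t/B$ are nonnegative, so $\min_i\tilde Y_i^t$ never decreases.

Designate $j$ agents in each hub, and divide time into blocks of length $2\kappa d_\Gamma$. Call a block successful if, at one of its first $d_\Gamma$ iterations, all designated agents of some hub have $X_i^t\ge1$. There are $\nu d_\Gamma$ independent opportunities, so this has probability at least

$$1-(1-\sigma^j)^{\nu d_\Gamma}\ge1-1/e>1/2 .$$

By monotonicity and Lemma 4(c), a successful block raises $\min_i\tilde Y_i^t$ by at least $h/(B\kappa)$. The left side of (5) is therefore at least

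$$\frac h{4B\kappa^2d_\Gamma}-\frac{2\sigma h}B\ge\frac h{8B\kappa^2d_\Gamma}=:\beta .$$

Lemma 5 gives $\mathrm{Err}\ge\beta^2/16$. Substituting $h^2=\zeta^2B/(4\sigma)$ completes the proof. ∎

## Appendix G: Proofs of Corollaries 1–3

Suppose that $\mathrm{vol}(t)\le\min\{n,At^k\}$ for $t\ge1$, where we may assume $A\le n$. Put $r_*=(n/A)^{1/k}$. Then $M(r)\le\min\{nr,C_kAr^{k+1}\}$. Splitting (3) at $r_*$ gives, with $r$ ranging over powers of two,

$$\Psi\le C_{k,j}\Big(A^{1/(2j)}\sum_{r\le r_*}r^{(k+1)/(2j)-1}+\frac{(nr_*)^{1/(2j)}}{r_*}\Big).\tag{10}$$

If $k+1>2j$, the sum is geometric and increasing, so $\Psi^2=O\big((nr_*)^{1/j}/r_*^2\big)$.

*Corollary 1.* Take $k=2j$, $r_*=\log n/(2\log(\Delta+1))$ and $A=n/r_*^k$. For large $n$ and $1\le t\le r_*$, we have $\mathrm{vol}(t)\le\sqrt n\le A$. For $t\ge r_*$, we have $n\le At^k$. Thus (10) applies, and Theorem 1 gives the upper bound.

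For the lower bound, let $\Gamma$ be a complete binary tree whose leaves are joined in a path. Its degrees are 2 or 3, and $d_\Gamma=\Theta(\log\nu)$. The network $\mathcal G(\Gamma,1,s,1)$ has honest degrees at most $4s+8$. The largest such network with at most $n$ honest agents has $\nu=\Theta(n)$, and Theorem 2 applies for large $n$.

*Corollary 2.* The three upper bounds follow from (10) with $A$ fixed. For tightness, apply Theorem 2 with $\Gamma$ a $k$-dimensional torus and $b=u=1$. Then $\mathrm{vol}(t)=O(t^k)$, $\nu=\Theta(n)$ and $d_\Gamma=\Theta(n^{1/k})$. The same holds for any fixed $u$, which gives the remark after Corollary 3.

*Corollary 3.* Here $\Delta/j\le8$, so (4) gives $\Lambda^2\le32e^2$ when $j\ge\log n$. For the converse, use the tree networks above. For large $n$, they have $\nu\ge\sqrt n$, $d_\Gamma=O(\log n)$ and $\kappa=\exp(O((\log\log n)^3))$. On the other hand,

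$$\nu^{1/j}\ge\exp\big((\log\log n)^3/(2c)\big).$$

For small $c$, the hypothesis of Theorem 2 holds and its bound diverges. ∎

## Appendix H: Proof of Theorem 3

**Upper bound.** In Appendix A, the vectors $\xi_i^t=G_i^t-\nabla J(\theta)$ now satisfy $\mathbb E\|\xi_i^t\|^2\le\zeta^2/B+\delta^2$. Since CTM stays in the range of the honest messages,

$$\max_i\big|y_{i,d}^K-K\,\partial_dJ(\theta)\big|\le\sum_{t<K}\max_i|\xi^t_{i,d}| .$$

Moreover, $\sum_d(\mathbb E\max_i|\xi_{i,d}^t|)^2\le n(\zeta^2/B+\delta^2)$. Thus (6) holds with $e_K=\sqrt{n(\zeta^2/B+\delta^2)}+C_0\sqrt D/K$, and the rest of Appendix A is unchanged.

**Lower bound.** Index the coordinates by the hubs. Let $p\in(0,1)$ be chosen below in terms of $\Delta$, and put $h=\zeta\sqrt{p/(2B)}$. Agents outside the hubs have $z=0$. An agent in hub $o$ has $z_o=h(1-B\chi/p)$ and all other coordinates zero, where $\chi$ is Bernoulli with mean $p/B$. These laws are centered, with second moment at most $\zeta^2/2$.

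We verify (5) in coordinate $o$. Multiply the run by $2\Delta/h$. Its input is then $2\Delta(1-X_i^t/p)$ on $o$ and zero elsewhere, where $X_i^t\sim\mathrm{Bin}(B,p/B)$.

Take $V$ from Lemma 4(b) and put $\phi=-V+2\Delta\mathbf 1_o$. Then

$$\mathcal T(\phi)\ge-V+\varepsilon.\tag{11}$$

Outside $o$, this follows from Lemma 4(b), monotonicity and $V\ge1$. An agent in $o$ averages $2\Delta$ with at most $\Delta-1$ values that are at least $-1$, and so obtains at least 1.

Put $w_i^t=(2\Delta/p)\sum_{a=0}^t2^{-a}X_i^{t-a}$ on $o$, and $w_i^t=0$ elsewhere. Let $w'\ge w''$ be the two largest entries of $w^t$. We claim that

$$\mathcal T(\phi-w^t)\ge\mathcal T(\phi)-w^t/2-L_t,\qquad L_t=\min\{w',\,3\Delta+w''\}.\tag{12}$$

An agent's own value has weight at most $1/2$, which accounts for $w^t/2$. Each order statistic of its neighbors' values falls by at most $w'$. Agents at distance at least two from $o$ are unaffected. For any other agent, the neighboring entries of $\phi$ lie in $[-5/2,2\Delta]$, and at most one neighboring entry of $\phi-w^t$ is below $-5/2-w''$. That entry is discarded, because $q\ge1$. So each surviving order statistic also falls by at most $3\Delta+w''$. This proves (12).

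By (11), (12) and induction, with $w^{-1}=0$, the rescaled run satisfies

$$Y^K\ge\sum_{t<K}(\varepsilon-L_t)-V-w^{K-1}/2 .$$

It remains to bound $\mathbb EL_t$. Since $X_i^t$ is an integer, $\mathbb E\sqrt{X_i^t}\le\mathbb EX_i^t=p$. Hence $\mathbb E\sqrt{w_i^t}\le4\sqrt{2\Delta p}$. Also,

$$L_t\le\sqrt{3\Delta w'}+\sqrt{w'w''}\le\sqrt{3\Delta}\sum_{i\in o}\sqrt{w_i^t}+\sum_{i\ne i'\in o}\sqrt{w_i^tw_{i'}^t}.$$

The $w_i^t$ are independent across agents and $|o|\le\Delta$, so $\mathbb EL_t\le10\Delta^2\sqrt p+32\Delta^3p$. Since $u\le\Delta$, the constant $\varepsilon$ is bounded below in terms of $\Delta$. We can therefore choose $p$, depending only on $\Delta$, so that $\mathbb EL_t\le\varepsilon/2$.

The quantity $\mathbb E\max_iw_i^t$ is bounded uniformly in $t$. Undoing the scaling, (5) holds with $\beta=h\varepsilon/(4\Delta)$. Lemma 5 and $\nu\ge n/(\ell\Delta)$ give $\mathrm{Err}\ge\nu\beta^2/16\ge c_\Delta n\zeta^2/B$. ∎
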